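\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2cm]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbb{I}_d}
\newcommand{\I}{\mathcal{I}}
\newcommand{\e}{\mathrm{e}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\Eff}{\mathrm{Eff}}
\newcommand{\Gap}{\mathrm{Gap}}
\allowdisplaybreaks

\title{Multiple-try Metropolis cannot be balanced at two scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiple-try Metropolis (MTM) selects one of $N$ random-walk candidates by means of a weight function. Locally-balanced weights are designed for small steps, and globally-balanced weights for large ones. On an anisotropic target, however, the same step is small in some directions and large in others. We ask whether any weight function can cope with this, and we answer the question for all Gaussian targets. The best acceptance rate, over all $N$ and all weights that see a candidate only through its target density, decays exponentially in an explicit function of the spectrum, which we call the imbalance. The obstruction is not inherent in the use of several candidates. If the precision matrix has eigenvalues $j^{-p}$ with $p>1$, and $N$ is subexponential in the dimension, then MTM improves on random-walk Metropolis by a bounded factor, whereas Tjelmeland's multiple-proposal sampler gains a factor of order $(\log N)^p$. We also determine the worst-case loss of optimally tuned MTM relative to the best $N$-candidate sampler, measured by the stationary jumping distance in the slowest direction. It is $\exp(\Theta((\log N)^{1/2}))$ for square-root weights and $\exp(\Theta((\log N)^{1/3}))$ for Barker and globally-balanced weights. No weight function improves on the exponent $1/3$, even one tailored to the target.
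\end{abstract}

\section{Introduction}

\subsection{Multiple-try Metropolis and its weight function}

Let $\pi$ be a positive probability density on $\R^d$ and let $q(x,\cdot\,)=\mathcal{N}(x,\sigma^2\Id)$. Given a positive weight function $w$, the \textit{multiple-try Metropolis} (MTM) algorithm of \citet{liu} updates a state $x$ in four steps:
\begin{enumerate}
\item draw candidates $y_1,\ldots,y_N$ independently from $q(x,\cdot\,)$;
\item pick one of them, denoted by $y$, with probabilities proportional to $w(x,y_i)$;
\item draw $z_1,\ldots,z_{N-1}$ independently from $q(y,\cdot\,)$;
\item move to $y$ with probability
\begin{equation}\label{eq:mtm}
1\wedge\frac{\pi(y)\,w(y,x)\big/\big(w(y,x)+\sum_{i=1}^{N-1}w(y,z_i)\big)}{\pi(x)\,w(x,y)\big/\sum_{i=1}^{N}w(x,y_i)}.
\end{equation}
\end{enumerate}
The chain is $\pi$-reversible. For $N=1$ it is random-walk Metropolis. Its limit as $N\to\infty$, called the \textit{ideal scheme}, is the Metropolis--Hastings algorithm with proposal $Q_w(x,y)\propto w(x,y)\,q(x,y)$.

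The usual weights have the form $w(x,y)=g(\pi(y)/\pi(x))$. The choice $g(t)=t$ is \textit{globally balanced} (GB): it makes $Q_w$ reversible with respect to $\pi$ in the limit $\sigma\to\infty$. Functions with $g(t)=t\,g(1/t)$ do the same in the limit $\sigma\to0$, and are called \textit{locally balanced} (LB) after \citet{zanella}. The main examples are $\sqrt t$ and the Barker function $t/(1+t)$. \citet{gmz} and \citet{chang} brought LB weights to MTM. For the standard normal target, \citet{gmz} proved diffusion limits for the ideal scheme with steps of order $d^{-1/6}$ when $g(t)=\sqrt t$, and of order $d^{-1/2}$ when $g(t)=t$. They recommend the square root, chiefly because of its behaviour during burn-in.

We call a weight function \textit{admissible} if
\[
w(x,y)=G(x,\pi(y))
\]
for a positive measurable function $G$, which may be chosen with full knowledge of $\pi$, $\sigma$ and $N$. Every $g(\pi(y)/\pi(x))$ is admissible, whether or not $g$ is balanced, monotone or continuous.

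\subsection{Steps that are both local and global}

The words ``local'' and ``global'' compare $\sigma$ with the length scale of the target. A posterior distribution typically has many length scales, because the data constrain some combinations of parameters much more than others. The purpose of using many candidates is to take larger steps, and these steps will be global in the stiff directions while still being local in the flat ones. This leads to the question studied here: \emph{can a weight function be balanced at several scales at once, and if not, what does the failure cost?}

To our knowledge the question has not been considered. The scaling results of \citet{bedard} and \citet{gmz} concern identically distributed coordinates, and the explicit convergence bounds of \citet{caprio} are for the standard normal distribution. The closest idea is due to \citet{sun}, who design samplers on discrete spaces using $g(t)=t^\beta$, with an exponent between $1/2$ and $1$ that is adjusted to the scale of the proposal.

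In the negative direction, \citet{pz} bound the spectral gap of any sampler with $N$ Gaussian random-walk candidates by a multiple of $\kappa(\log N+\log d)^2/d$, for log-concave targets with condition number $\kappa$. This bound is the same for all samplers in the class, so it does not distinguish between weight functions. Nor does it distinguish MTM from the sampler of \citet{tjelmeland}. \citet{madprops} describe the relative performance of these two constructions as an open question. In a numerical example with their preconditioned Crank--Nicolson versions, \citet{carigi} find Tjelmeland's construction to mix better.

\subsection{Organization of the paper}

Section~\ref{sec:imbalance} defines the imbalance of a Gaussian target at a given step size. Theorems~\ref{thm:upper} and~\ref{thm:lower} show that it governs the best acceptance rate of MTM, from above and from below. Section~\ref{sec:cost} converts this into statements about efficiency. Theorem~\ref{thm:benchmark} identifies what $N$ candidates can achieve on a given target, Corollary~\ref{cor:power} gives targets on which MTM gains only a constant factor, and Theorem~\ref{thm:minimax} gives the worst-case loss for the standard weights and for the best weights. Section~\ref{sec:discussion} discusses the scope of the results. All proofs are in Appendix~\ref{sec:proofs}.

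Throughout, $c$ and $C$ are positive absolute constants whose values may change from line to line, and $u\asymp v$ means $cv\le u\le Cv$.

\section{The step sizes that a weight function can sustain}\label{sec:imbalance}

We introduce the imbalance in Section~\ref{sec:motivation}, state the obstruction in Section~\ref{sec:obstruction}, and show in Section~\ref{sec:converse} that it is the only one when enough candidates are used.

From now on $\pi=\mathcal{N}(0,H^{-1})$, where $H$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$. A preconditioned proposal reduces to this case by a linear change of variables. For a $\pi$-reversible kernel $P$, let $X\sim\pi$ and $X'\mid X\sim P(X,\cdot\,)$, and set
\[
\Acc:=\P(X'\ne X),\qquad
\Eff:=\inf_{u\neq0}\frac{\E[(u^TX'-u^TX)^2]}{2\,\mathrm{var}[u^TX]}.
\]
Thus $\Eff$ is the normalized expected squared jumping distance in the slowest direction. The spectral gap, denoted by $\Gap$, is the same infimum over all non-constant functions in $L^2(\pi)$, so that $\Gap\le\Eff$.

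\subsection{The imbalance: A motivation}\label{sec:motivation}

Suppose first that $\pi=\mathcal{N}(0,1)$ and $\sigma^2=a$. With $g(t)=t^\beta$, the ideal proposal is $\mathcal{N}(rx,ar)$, where $r=1/(1+\beta a)$. It preserves $\pi$ exactly when $ar=1-r^2$, that is, when
\[
r=\rho(a):=\frac{\sqrt{a^2+4}-a}{2},\qquad \beta=\beta^*(a):=\frac1{1+\rho(a)}.
\]
The exponent $\beta^*(a)$ increases from $1/2$ to $1$ as $a$ goes from $0$ to $\infty$. This is the interpolation between local and global balance that underlies the method of \citet{sun}.

In dimension $d$, each eigendirection asks for its own exponent. Put
\[
a_j:=\sigma^2\lambda_j,\qquad \rho_j:=\rho(a_j),\qquad \beta_j:=\beta^*(a_j),\qquad b_j:=1-\rho_j^2,\qquad B:=\sum_j b_j.
\]
The number $b_j\asymp 1\wedge a_j$ measures how much of direction $j$ is refreshed by one balanced step. We define the \textit{imbalance} of an exponent $\beta$, and the imbalance of the target at step size $\sigma$, by
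\[
\I(\beta):=\sum_{j=1}^d b_j(\beta_j-\beta)^2,\qquad \I^*:=\min_{\beta}\I(\beta).
\]
The minimizer is a weighted mean of the $\beta_j$, so it lies in $[1/2,1]$.

\subsection{An obstruction for all weight functions}\label{sec:obstruction}

The calculation above concerns power weights and infinitely many candidates. One might hope to do better with a finite $N$, or with a weight function of a more elaborate shape. Our main result rules out both.

\begin{Theorem}\label{thm:upper}
For every $d$, $H$, $\sigma$ and $N$,
\begin{enumerate}
\item MTM with any admissible weight function satisfies $\Acc\le C\exp(-c\,\I^*)$;
\item MTM with $g(t)=\sqrt t$ satisfies $\Acc\le C\exp(-c\,\I(1/2))$.
\end{enumerate}
The same bounds hold for the ideal schemes.
\end{Theorem}

For example, suppose that $k$ directions have $a_j\ge2$, and that the values $a_j\le1$ sum to $s$. Every exponent is at distance at least $(\beta^*(2)-\beta^*(1))/2$ from all the $\beta_j$ in one of these two groups, so
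\begin{equation}\label{eq:twoscales}
\I^*\ge c\,(k\wedge s).
\end{equation}
A step that is global in many directions can therefore make little progress in the local ones.

The idea of the proof is that an admissible weight cannot distinguish two candidates on the same level set of $\pi$. We construct a flow on these level sets that transfers energy from the flat directions to the stiff ones. For all but an exponentially small mass of accepted moves, the flow multiplies the proposal probability of the move, or that of its reversal, by at least $c\exp(c\,\I^*)$. Such moves must be rare.

\subsection{A matching lower bound}\label{sec:converse}

The number of candidates needed for a given step size will be expressed through
\[
D(t):=\det(\Id+tH)^{1/2}.
\]

\begin{Theorem}\label{thm:lower}
For every $d$, $H$, $\sigma$ and $N$, MTM satisfies
\[
\Acc\ge c\,K\qquad\text{and}\qquad \Eff\ge c\,K\,(1\wedge\sigma^2\lambda_d)
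\]
in each of the following cases:
\begin{enumerate}
\item $g(t)=t^\beta$ with $\beta\in[1/2,1]$, and $K=\min\{N/D(\sigma^2),\,\e^{-2\I(\beta)}\}$;
\item $g(t)=t/(1+t)$, and $K=(1+B)^{-4}\min\{N/D(\sigma^2),\,\e^{-2\I^*}\}$.
\end{enumerate}
\end{Theorem}

Part 2 says that the Barker function matches the bound for the best exponent, up to a polynomial factor, without any knowledge of $H$. The reason is that it lies below every power $t^\beta$ with $\beta\in[0,1]$, and is comparable to all of them near $t=1$. Combining the two theorems gives the following characterization.

\begin{Corollary}\label{cor:char}
With the supremum taken over all $N$ and all admissible weight functions,
\[
c\,\e^{-2\I^*}\le\sup\Acc\le C\e^{-c\,\I^*}.
\]
In particular, along any sequence of Gaussian targets and step sizes, the acceptance rate can be kept away from $0$ if and only if $\I^*$ is bounded.
\end{Corollary}

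The corollary is informative even when the step is local in every direction. The derivative of $\beta^*$ is bounded above and away from $0$ on $[0,1]$, so for $\sigma^2\lambda_1\le1$ we have
\[
\I^*\asymp\sigma^6\min_\lambda\sum_j\lambda_j(\lambda_j-\lambda)^2.
\]
If half of the eigenvalues equal $1$ and half equal $2$, then $\I^*\asymp\sigma^6d$. In this range of step sizes, no admissible weight then improves on the order $d^{-1/6}$ obtained by \citet{gmz} for the square root. The standard normal target is degenerate in this respect, since it has $\I^*=0$ for every $\sigma$.

\section{The cost of imbalance}\label{sec:cost}

Section~\ref{sec:benchmark} provides a benchmark for samplers with $N$ candidates. We compare MTM with this benchmark on polynomially decaying spectra in Section~\ref{sec:power}, and in the worst case in Section~\ref{sec:minimax}.

\subsection{What $N$ candidates can achieve}\label{sec:benchmark}

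Following \citet{pz}, we consider all $\pi$-reversible kernels that either stay at $x$ or move to one of $N$ candidates, each with marginal distribution $\mathcal{N}(x,\sigma^2\Id)$. The step size, the dependence between candidates and the selection rule are arbitrary. We call these \textit{$N$-candidate samplers}.

MTM is one example. Another is the \textit{star sampler} of \citet{tjelmeland}. It draws a centre $z\sim\mathcal{N}(x,\sigma^2\Id/2)$, then draws $y_1,\ldots,y_N$ independently from $\mathcal{N}(z,\sigma^2\Id/2)$, and selects the next state among $x,y_1,\ldots,y_N$ with probabilities proportional to $\pi$. Its limit as $N\to\infty$ is the proximal sampler of \citet{lst}, which preserves $\pi$ without rejections at every step size.

Define
\[
\Lambda_N(H):=\max_{0<t\le1/\lambda_d}t\lambda_d\left(1\wedge\frac{N}{D(t)}\right),\qquad n:=\#\{j:\lambda_j\le2\lambda_d\}.
\]

\begin{Theorem}\label{thm:benchmark}
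For every $d$, $H$ and $N$,
\begin{enumerate}
\item every $N$-candidate sampler satisfies $\Gap\le\Eff\le16\,(1+n^{-1}\log N)\,\Lambda_N(H)$;
\item for a suitable $\sigma$, the star sampler satisfies $\Gap\ge c\,\Lambda_N(H)$.
\end{enumerate}
\end{Theorem}

The star sampler is therefore optimal on each individual Gaussian target up to a factor $C(1+\log N)$. It is optimal up to an absolute constant when $n\ge\log N$.

\subsection{Polynomially decaying spectra}\label{sec:power}

Precision matrices with polynomially decaying eigenvalues arise in mildly ill-posed linear inverse problems. For these matrices, the quantities $k$ and $s$ in \eqref{eq:twoscales} grow together with $\sigma$.

\begin{Corollary}\label{cor:power}
Let $\lambda_j=j^{-p}$ with $p>1$. There is $c_p>0$ such that, for $2\le N\le\e^{c_pd}$, the following hold with constants depending only on $p$:
\begin{align*}
\text{random-walk Metropolis:}\qquad&\sup_\sigma\Eff\asymp d^{-p},\\
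\text{MTM with admissible weights:}\qquad&\sup_{\sigma,w}\Eff\asymp d^{-p},\\
\text{star sampler:}\qquad&\sup_\sigma\Gap\asymp d^{-p}(\log N)^p.
\end{align*}
\end{Corollary}

On these targets, the gain of MTM remains bounded even with exponentially many candidates. The star sampler has an unbounded gain, and it uses about half as many density evaluations per iteration.

\subsection{The worst case}\label{sec:minimax}

The worst-case loss of optimally tuned MTM with function $g$ and $N$ candidates is
\[
R_N(g):=\sup_{d,H}\frac{\Lambda_N(H)}{\sup_\sigma\Eff}.
\]
Let $R_N^*$ be the same quantity when the denominator is also maximized over all admissible weights, separately for each target.

\begin{Theorem}\label{thm:minimax}
For all sufficiently large $N$,
\begin{enumerate}
\item $\log R_N(g)\asymp(\log N)^{1/2}$ for $g(t)=\sqrt t$;
\item $\log R_N(g)\asymp(\log N)^{1/3}$ for $g(t)=t/(1+t)$ and for $g(t)=t$;
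\item $\log R_N^*\asymp(\log N)^{1/3}$.
\end{enumerate}
\end{Theorem}

By Theorem~\ref{thm:benchmark}, the statement is unchanged if $\Lambda_N(H)$ is replaced by the best value of $\Eff$, or of $\Gap$, among all $N$-candidate samplers.

The order of the weight functions is the reverse of that suggested by isotropic scaling limits. There are Gaussian targets on which the Barker and GB weights are more efficient than the square root by a factor $\exp(c\sqrt{\log N})$, each being optimally tuned. There is no Gaussian target on which the square root has a comparable advantage.

\section{Discussion}\label{sec:discussion}

The weight function of MTM effectively supplies one exponent, whereas an anisotropic target asks for one exponent per scale. The imbalance measures this mismatch, and it determines which step sizes can be used. Among the standard choices, the Barker function is the one that is both locally balanced and worst-case optimal in the sense of Theorem~\ref{thm:minimax}. To remove the loss one has to go beyond admissible weights, and drawing the candidates around a common random centre is sufficient.

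The results have three limitations. First, the constants are not optimized and the separations grow slowly with $N$, so we make no quantitative claim about a few dozen candidates. Second, the lower bounds for MTM concern $\Acc$ and $\Eff$ at stationarity, and not the spectral gap or the burn-in. In particular, they do not affect the finding of \citet{gmz} that GB weights behave badly in the tails. Third, weights that use the position of a candidate, such as $\pi(y)/q(x,y)$, are not admissible and are not covered by Theorem~\ref{thm:upper}.

It would be interesting to define the imbalance of a non-Gaussian target. The comparison sampler needs no further work, since the proof of part 2 of Theorem~\ref{thm:benchmark} uses only that $\lambda_d\Id\preceq-\nabla^2\log\pi\preceq H$.

\appendix
\section{Proofs}\label{sec:proofs}

The quantities $\Acc$, $\Eff$ and $\Gap$ are invariant under linear changes of variables. Unless stated otherwise, we use coordinates in which
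\[
\pi=\mathcal{N}(0,\Id),\qquad q(x,\cdot\,)=\mathcal{N}(x,\mathrm{diag}(a_1,\ldots,a_d)).
\]
From $a_j=1/\rho_j-\rho_j$ and $\beta_j=1/(1+\rho_j)$ we obtain the identities
\[
b_j=a_j\rho_j,\qquad \frac1{\rho_j}=1+\beta_ja_j,\qquad 1-\rho_j=\beta_jb_j,\qquad \beta_j-\frac12=\frac{b_j}{2(1+\rho_j)^2},
\]
and from these the bounds
\begin{equation}\label{eq:elem}
\frac{a_j}{1+a_j}\le b_j\le1\wedge a_j,\qquad \frac{b_j}8\le\beta_j-\frac12\le\frac{b_j}2,\qquad 1-\beta_j=\frac{\beta_j}{1+\beta_ja_j}\le\frac1{1+a_j}.
\end{equation}
We write $\Gamma$ for the restriction of $\pi(\d x)P(x,\d y)$ to $\{x\ne y\}$. This measure is symmetric, its total mass is $\Acc$, and both of its marginals are at most $\pi$. We use the same symbol for a measure and its density.

\subsection{Proof of Theorem~\ref{thm:upper}}

At stationarity, the current state and the selected candidate have joint density \citep[Proposition 1]{gmz}
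\[
F(x,y)=\pi(x)\,q(x,y)\,h(x,y),\qquad h(x,y)=\E\left[\frac{N\,w(x,y)}{w(x,y)+\sum_{i=2}^Nw(x,Y_i)}\right],
\]
where the $Y_i$ are independent draws from $q(x,\cdot\,)$. For the ideal scheme, $h=Q_w/q$. In both cases $\Gamma\le F$, and admissibility implies that $h(x,y)$ depends on $y$ only through $\|y\|$.

We use Bernstein's inequality in the following form. Let $\zeta_j$ be independent copies of a fixed centred subexponential variable, and suppose that $|u_j|\le1$ and $\sum_ju_j^2\le m$. Then, for $0<\eta\le1$,
\begin{equation}\label{eq:bernstein}
\P\Big(\Big|\sum_ju_j\zeta_j\Big|>\eta m\Big)\le2\e^{-c\eta^2m}.
\end{equation}

\begin{Lemma}\label{lem:typical}
Let $u\in[0,1]^d$ and $m=\sum_ju_j$. Outside a set of $\Gamma$-measure at most $C\e^{-cm}$,
\[
\sum_ju_j(x_j^2+y_j^2)\le3m\qquad\text{and}\qquad\sum_ju_jy_j(y_j+\rho_jx_j)\ge\frac m2.
\]
\end{Lemma}

\begin{proof}
Fix $M$ such that $\E[\xi^2\mathbf{1}\{\xi^2>M\}]\le1/32$ for $\xi\sim\mathcal{N}(0,1)$. The marginals of $\Gamma$ are at most $\pi$. By \eqref{eq:bernstein}, outside a set of $\Gamma$-measure at most $C\e^{-cm}$ we thus have
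\[
\frac{3m}4\le\sum_ju_jx_j^2\le\frac{3m}2,\qquad\sum_ju_jx_j^2\mathbf{1}\{x_j^2>M\}\le\frac m{16},
\]
and the same for $y$. It remains to show that $\sum_ju_j\rho_jx_jy_j\ge-m/4$.

Since $|x_jy_j|\le\max(x_j^2,y_j^2)$, the terms with $|x_jy_j|>M$ contribute at most $m/8$ in absolute value. For the other terms, we work under $F$ and condition on $x$ and on $|y_1|,\ldots,|y_d|$. This fixes the value of $h$. The signs of the $y_j$ are then independent, and each $x_jy_j$ is at least as likely to be positive as negative. The variables $u_j\rho_jx_jy_j\mathbf{1}\{|x_jy_j|\le M\}$ are therefore conditionally independent, have nonnegative means, and are bounded by $Mu_j$. By Hoeffding's inequality, their sum is below $-m/8$ with $F$-probability at most $\exp(-m/(128M^2))$. We conclude using $\Gamma\le F$.
\end{proof}

We now introduce the notation
\[
\varepsilon_j:=\beta_j-\tfrac12,\qquad \omega_j:=b_jy_j(y_j+\rho_jx_j),\qquad \Delta:=\|y\|^2-\|x\|^2,\qquad\Delta_\varepsilon:=\sum_j\varepsilon_j(y_j^2-x_j^2),
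\]
together with $\|f\|_b^2:=\sum_jb_jf_j^2$ and $B_2:=\sum_jb_j^2$. Note that $|\omega_j|\le2b_j(x_j^2+y_j^2)$. Both parts of the theorem rest on the identity
\begin{equation}\label{eq:key}
b_j+b_j(y_j+\rho_jx_j)\,\partial_{y_j}\log q(x,y)=\beta_j\omega_j+b_j(1-x_j^2)-(y_j^2-x_j^2).
\end{equation}
To check it, use $b_j/a_j=\rho_j$ and $\beta_jb_j=1-\rho_j$: both sides equal $b_j-\rho_jy_j^2+\rho_j(1-\rho_j)x_jy_j+\rho_j^2x_j^2$. Reading an inverse temperature, here $\beta_j$, from the divergence of a vector field is an idea from statistical mechanics \citep{rugh}.

\begin{proof}[Proof of part 1]
Write $I=\I^*$. We may assume that $I\ge1$. By \eqref{eq:elem},
\[
I=\min_{\theta\in\R}\|\varepsilon-\theta\|_b^2\le\|\varepsilon\|_b^2\le B_2/4\le B/4.
\]
Let $\eta\in(0,1)$ be a small absolute constant, to be fixed in Step 3. Until then, the constants $c$ and $C$ do not depend on $\eta$.

\medskip\noindent\textbf{Step 1: a typical set.} Let $\mathcal{V}\subset\R^d$ be the plane spanned by $\varepsilon$ and the constant vector. We claim that there is a set $\mathcal{G}$, invariant under $(x,y)\mapsto(y,x)$ and with $\Gamma(\mathcal{G}^{\mathsf c})\le C\e^{-c\eta^2I}$, on which the following hold for all $f\in\mathcal{V}$:
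\begin{gather}
\sum_jf_j^2b_j(x_j^2+y_j^2)\le6\|f\|_b^2,\qquad\sum_jf_j^2\omega_j\ge\tfrac14\|f\|_b^2,\label{eq:G1}\\
\Big|\sum_jf_jb_j(1-x_j^2)\Big|\le\eta\sqrt I\,\|f\|_b,\label{eq:G2}\\
\sum_j\varepsilon_j\omega_j\ge B_2/16,\qquad|\Delta_\varepsilon|\le B_2.\label{eq:G3}
\end{gather}

Let $\bar\theta$ attain the minimum above. The vector $\varepsilon-\bar\theta$ and the constant vector $\sqrt{I/B}$ form an orthogonal basis of $(\mathcal{V},\|\cdot\|_b)$. Both have squared norm $I$ and entries in $[-1/2,1/2]$. Every $f$ on the circle $\{f\in\mathcal{V}:\|f\|_b^2=I\}$ thus has $|f_j|\le1$, and Lemma~\ref{lem:typical} applies to $u_j=f_j^2b_j$ with $m=I$.

Applying the lemma to the two basis vectors gives the first bound in \eqref{eq:G1} on all of $\mathcal{V}$. The quadratic form $f\mapsto\sum_jf_j^2\omega_j$ is then bounded in absolute value by $12\|f\|_b^2$. The second bound in \eqref{eq:G1} therefore follows by applying the lemma to a sufficiently fine net of the circle, whose cardinality is an absolute constant.

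For \eqref{eq:G2}, apply \eqref{eq:bernstein} to the two basis vectors, with $u_j=f_jb_j$, $m=I$ and $\eta/2$ in place of $\eta$. The first bound in \eqref{eq:G3} is Lemma~\ref{lem:typical} with $u_j=\varepsilon_jb_j$, for which $m\ge B_2/8\ge I/2$. The second follows from \eqref{eq:bernstein} with $u=\varepsilon$ and $m=B_2$, applied to $x$ and to $y$. Intersecting the resulting set with its mirror image proves the claim.

\medskip\noindent\textbf{Step 2: orienting the move.} Wherever $\sum_j\omega_j>0$, define
\[
\theta=\theta(x,y):=\frac{\sum_j\varepsilon_j\omega_j}{\sum_j\omega_j},\qquad f:=\varepsilon-\theta,\qquad\text{so that}\qquad\sum_jf_j\omega_j=0.
\]
Let $(x,y)\in\mathcal{G}$ and $\nu:=\|f\|_b^2$. By \eqref{eq:G1}, we have $\sum_j\omega_j\ge B/4$ and $\sum_j|\omega_j|\le12B$. Also, $\sum_jf_j^2\omega_j=\sum_j\varepsilon_j^2\omega_j-\theta^2\sum_j\omega_j\le12\|\varepsilon\|_b^2$. Together with \eqref{eq:G1} and \eqref{eq:G3}, this gives
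\begin{equation}\label{eq:theta}
cB_2/B\le\theta\le C,\qquad I\le\nu\le12B_2.
\end{equation}
Let primes denote quantities evaluated at $(y,x)$. Since $\omega_j'-\omega_j=b_j(x_j^2-y_j^2)$,
\[
(\theta'-\theta)\sum_j\omega_j'=\sum_jf_j\omega_j'=\sum_jf_jb_j(x_j^2-y_j^2).
\]
Applying \eqref{eq:G2} to $x$ and to $y$ yields $|\theta'-\theta|\le8\eta\nu/B$.

Set $\Psi(x,y):=\Delta-\Delta_\varepsilon/\theta$ and $\mathcal{A}:=\{(x,y)\in\mathcal{G}:\Psi(x,y)\ge\Psi(y,x)\}$. By the symmetry of $\Gamma$,
\begin{equation}\label{eq:half}
\Acc\le\Gamma(\mathcal{G}^{\mathsf c})+2F(\mathcal{A}).
\end{equation}
We have $\Psi(x,y)+\Psi(y,x)=\Delta_\varepsilon(\theta-\theta')/(\theta\theta')$. On $\mathcal{A}$, it follows from \eqref{eq:G3} and \eqref{eq:theta} that
\begin{equation}\label{eq:oriented}
\theta\Delta-\Delta_\varepsilon=\theta\,\Psi(x,y)\ge-\frac{|\Delta_\varepsilon|\,|\theta-\theta'|}{2\theta'}\ge-C\eta\nu.
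\end{equation}

\medskip\noindent\textbf{Step 3: a flow on the level sets of $\pi$.} Fix $x$. On the open set of $y$ where $\sum_j\omega_j>0$, consider the smooth vector field
\[
V_j(y):=f_j\,b_j(y_j+\rho_jx_j),\qquad f=\varepsilon-\theta(x,y).
\]
Since $y^TV=\sum_jf_j\omega_j=0$, its flow preserves $\|y\|$, and hence $h(x,y)$ and $\Delta$. We have
\[
\partial_{y_j}\theta=\frac{f_jb_j(2y_j+\rho_jx_j)}{\sum_i\omega_i},\qquad \sum_jf_j\beta_j\omega_j=\sum_jf_j^2\omega_j.
\]
Identity \eqref{eq:key} therefore gives
\begin{equation}\label{eq:div}
\mathrm{div}\,V+V^T\nabla_y\log q=\sum_jf_j^2\omega_j+\sum_jf_jb_j(1-x_j^2)+(\theta\Delta-\Delta_\varepsilon)-\sum_jb_j(y_j+\rho_jx_j)\,\partial_{y_j}\theta.
\end{equation}

Let $y(t)$ follow the flow from a point with $(x,y(0))\in\mathcal{A}$, and let $\nu=\|f(0)\|_b^2$. We bound \eqref{eq:div} from below on $[0,t_0]$, for a small absolute constant $t_0\le1$. Suppose that, up to time $t\le t_0$,
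\begin{equation}\label{eq:bootstrap}
\sum_j\omega_j\ge B/8\qquad\text{and}\qquad|\theta-\theta(0)|\le\nu/B.
\end{equation}
Then $|f_j|\le C$ and $\|f\|_b^2\le C\nu$ up to that time, by \eqref{eq:theta}. Gr\"onwall's inequality gives $|y_j(t)-y_j(0)|\le Ct(|x_j|+|y_j(0)|)$, and hence
\[
|\omega_j(t)-\omega_j(0)|\le Ct\,b_j(x_j^2+y_j(0)^2).
\]
For $t_0$ small, \eqref{eq:G1} thus remains valid at $(x,y(t))$, with $C$ in place of $6$ and $1/5$ in place of $1/4$. In particular, $\sum_j\omega_j(t)\ge B/5$ and
\[
|\dot\theta|=\frac{\big|\sum_jf_j^2b_j^2(2y_j+\rho_jx_j)(y_j+\rho_jx_j)\big|}{\sum_j\omega_j}\le\frac{C\nu}B,\qquad
|\dot\Delta_\varepsilon|=2\Big|\sum_jf_j^2\omega_j\Big|\le C\nu.
\]
For $t_0$ small, both inequalities in \eqref{eq:bootstrap} are consequently strict at time $t$. By continuity, the solution exists and satisfies all these estimates on $[0,t_0]$.

We now examine the four terms on the right-hand side of \eqref{eq:div}. We have $\|f(t)-f(0)\|_b\le Ct\nu/\sqrt B\le Ct\sqrt\nu$, so $\nu/2\le\|f(t)\|_b^2\le2\nu$ for $t_0$ small. The first term is therefore at least $\nu/10$. The second is at least $-2\eta\nu$, by \eqref{eq:G2}. For the third, put $s=\theta(t)/\theta(0)$. By \eqref{eq:theta}, $|s-1|\le Ct\nu/B_2$, which is at most $1/2$ for $t_0$ small. Then \eqref{eq:G3} and \eqref{eq:oriented} give
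\[
\theta(t)\Delta-\Delta_\varepsilon(t)=s\big(\theta(0)\Delta-\Delta_\varepsilon(0)\big)+(s-1)\Delta_\varepsilon(0)+\big(\Delta_\varepsilon(0)-\Delta_\varepsilon(t)\big)\ge-C(\eta+t)\nu.
\]
The fourth term is bounded in absolute value by $C\sum_jb_j(x_j^2+y_j^2)/\sum_j\omega_j\le C$. Fixing $\eta$ and $t_0$ small enough, we conclude that \eqref{eq:div} is at least $I/20-C$ on $[0,t_0]$.

\medskip\noindent\textbf{Step 4: change of variables.} Let $\Phi$ be the time-$t_0$ map of the flow. It is an injective smooth map on an open set containing $\mathcal{A}_x:=\{y:(x,y)\in\mathcal{A}\}$. By Liouville's formula and Step 3,
\[
q(x,\Phi(y))\det\nabla\Phi(y)\ge\e^{t_0(I/20-C)}q(x,y),\qquad y\in\mathcal{A}_x.
\]
Since $h(x,\Phi(y))=h(x,y)$ and $\int q(x,y)h(x,y)\,\d y=1$,
\[
\int_{\mathcal{A}_x}q(x,y)h(x,y)\,\d y\le C\e^{-cI}\int_{\Phi(\mathcal{A}_x)}q(x,y)h(x,y)\,\d y\le C\e^{-cI}.
\]
Integrating over $x\sim\pi$ and using \eqref{eq:half} completes the proof.
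\end{proof}

\begin{proof}[Proof of part 2]
Let $\nu:=\I(1/2)=\|\varepsilon\|_b^2$. Let $\mathcal{A}$ be the set on which $\Delta_\varepsilon\le0$ and
\[
\sum_j\varepsilon_j^2b_j(x_j^2+y_j^2)\le3\nu,\quad\sum_j\varepsilon_j^2\omega_j\ge\frac\nu2,\quad\sum_j\varepsilon_j\omega_j\ge0,\quad\Big|\sum_j\varepsilon_jb_j(1-x_j^2)\Big|\le\frac\nu4.
\]
By Lemma~\ref{lem:typical} and \eqref{eq:bernstein}, the displayed conditions fail on a set of $\Gamma$-measure at most $C\e^{-c\nu}$. As $\Delta_\varepsilon$ is antisymmetric, $\Acc\le2F(\mathcal{A})+C\e^{-c\nu}$.

Fix $x$ and consider the affine bijection $\Phi(y)=y+tV(y)$, where now $V_j(y)=\varepsilon_jb_j(y_j+\rho_jx_j)$ and $t>0$. On $\mathcal{A}$, each of $\sum_jV_j^2$, $\sum_jV_j^2/a_j$ and $\sum_j\varepsilon_j^2b_j^2$ is at most $C\nu$. By \eqref{eq:key},
\[
\log\frac{q(x,\Phi(y))\det\nabla\Phi}{q(x,y)}\ge t\sum_j\varepsilon_j\beta_j\omega_j-\frac{t\nu}4-Ct^2\nu.
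\]
Moreover, $\|\Phi(y)\|^2-\|y\|^2=2t\sum_j\varepsilon_j\omega_j+t^2\|V\|^2\ge0$, so $w(x,\Phi(y))\le w(x,y)$. For fixed $x$, the ratio $h/w$ is a nonincreasing function of $w$. Hence
\[
\log\frac{h(x,\Phi(y))}{h(x,y)}\ge\log\frac{w(x,\Phi(y))}{w(x,y)}\ge-\frac t2\sum_j\varepsilon_j\omega_j-Ct^2\nu.
\]
The two lower bounds add up to at least $t\sum_j\varepsilon_j^2\omega_j-t\nu/4-Ct^2\nu$, which is at least $c\nu$ for a small absolute constant $t$. The change of variables in Step 4 then gives $F(\mathcal{A})\le\e^{-c\nu}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
\textbf{Comparison with the ideal scheme.} Let $S=\sum_{i=1}^{N-1}w(x,Y_i)$ and $S'=\sum_{i=1}^{N-1}w(y,Z_i)$, with independent $Y_i\sim q(x,\cdot\,)$ and $Z_i\sim q(y,\cdot\,)$. By \eqref{eq:mtm},
\[
\Gamma(x,y)=Nq(x,y)\,\E\left[\min\left\{\frac{\pi(x)w(x,y)}{w(x,y)+S},\frac{\pi(y)w(y,x)}{w(y,x)+S'}\right\}\right].
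\]
We use $\min(1/u,1/v)\ge1/(u+v)$ and then Jensen's inequality. This shows that $1/\Gamma(x,y)$ is at most the sum of the reciprocals of the four terms below, so
\begin{equation}\label{eq:four}
\Gamma(x,y)\ge\tfrac14\min\{N\pi(x)q(x,y),\;N\pi(y)q(y,x),\;\pi(x)Q_w(x,y),\;\pi(y)Q_w(y,x)\}.
\end{equation}

\medskip\noindent\textbf{A symmetric reference distribution.} Let $\gamma$ be the distribution under which the pairs $(x_j,y_j)$ are independent and bivariate normal, with standard marginals and correlations $\rho_j$. For $\beta\in[0,1]$, let $F_\beta(x,y)=\pi(x)Q_w(x,y)$ with $g(t)=t^\beta$. In particular, $F_0(x,y)=\pi(x)q(x,y)$. With $r_j=1/(1+\beta a_j)$ and $\delta_j=\beta_j-\beta$, a direct computation gives
\[
\ell_\beta:=\log\frac\gamma{F_\beta}=\frac12\sum_j\Big\{\log(1+\delta_ja_jr_j)+\delta_j(\rho_jr_jx_j^2-y_j^2)\Big\}.
\]
We have $a_jr_j+\rho_jr_j-1=\delta_ja_jr_j$, and $a_jr_j\le2b_j$ when $\beta\ge1/2$. Using $\log(1+u)\le u$, we obtain $\E_\gamma[\ell_\beta]\le\I(\beta)$ for $\beta\in[1/2,1]$. For $\beta=0$,
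\[
\E_\gamma[\ell_0]=\frac12\sum_j\big\{\log(1+\beta_ja_j)-\beta_j^2b_j\big\}\le\log D(\sigma^2)-\frac{\I(0)}2.
\]
In all cases $0\le1-\rho_jr_j\le(1-\rho_j)+(1-r_j)\le2b_j$, so
\[
\mathrm{var}_\gamma[\ell_\beta]=\frac12\sum_j\delta_j^2\big\{(1-\rho_jr_j)^2+2\rho_jr_jb_j\big\}\le2\I(\beta).
\]
After diagonalization, $\ell_\beta-\E_\gamma[\ell_\beta]=\sum_i\mu_i(\xi_i^2-1)$, where the $\xi_i$ are independent standard normal variables and $|\mu_i|\le1/2$. Since $\log\E[\e^{u(\xi_i^2-1)}]\le2u^2$ for $|u|\le1/4$, we get $\E_\gamma[\exp\{(\ell_\beta-\E_\gamma[\ell_\beta])/4\}]\le\e^{\I(\beta)/8}$. By Markov's inequality, for $z>0$ and $\beta\in[1/2,1]$,
\begin{equation}\label{eq:tails}
\gamma\big(\ell_0>\log D(\sigma^2)+4z\big)\le\e^{-z},\qquad\gamma\big(\ell_\beta>2\I(\beta)+4z\big)\le\e^{-z}.
\end{equation}

\medskip\noindent\textbf{The two weight functions.} In each case we find a symmetric set $\mathcal{E}$ on which $\pi(x)Q_w(x,y)\ge F_\beta(x,y)/4$, and we put $p_0:=\gamma(\mathcal{E})$. For power weights, take $\mathcal{E}=\R^{2d}$, so that $p_0=1$.

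For the Barker function, let $\beta$ minimize $\I$ and take $\mathcal{E}=\{|\log\pi(y)-\log\pi(x)|\le1\}$. The required inequality holds because $g(t)\le t^\beta$ for all $t>0$, which bounds the normalizing constant of $Q_w$, while $g(t)\ge t^\beta/4$ on $[1/\e,\e]$. Under $\gamma$, the variable $(x_j^2-y_j^2)/2$ is distributed as $\sqrt{b_j}\,\xi_j\xi_j'$, with independent standard normal factors. Given $\xi'$, the log-ratio $\log\pi(y)-\log\pi(x)$ is thus centred normal, with a variance that is at most $2B$ with probability at least $1/2$. Hence $p_0\ge c(1+B)^{-1/2}$.

\medskip\noindent\textbf{Conclusion.} Fix a unit vector $u$. Under $\gamma$, the variable $u^T(y-x)$ is centred normal with variance
\[
s^2=2\sum_ju_j^2(1-\rho_j)\ge b_d\ge(1\wedge a_d)/2,
\]
and $\gamma(|u^T(y-x)|\le p_0s/4)\le p_0/4$. Remove this event from $\mathcal{E}$. Also remove the two events in \eqref{eq:tails} and their mirror images, with $z=\log(8/p_0)$. The remaining set has $\gamma$-probability at least $p_0/4$, and on it \eqref{eq:four} gives
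\[
\Gamma\ge c\,p_0^4\,K_0\,\gamma,\qquad K_0:=\min\{N/D(\sigma^2),\,\e^{-2\I(\beta)}\}.
\]
Therefore $\Acc\ge c\,p_0^5K_0$ and $\Eff\ge c\,p_0^7K_0(1\wedge a_d)$, which proves both parts.
\end{proof}

Corollary~\ref{cor:char} follows from part 1 of Theorem~\ref{thm:upper} and part 1 of Theorem~\ref{thm:lower}, the latter applied with the minimizing exponent and $N\ge D(\sigma^2)$.

\subsection{Proof of Theorem~\ref{thm:benchmark}}

\begin{proof}[Proof of part 1]
As in \citet[Theorem 1]{pz}, a union bound over the candidates gives $\Gamma(x,y)\le N\pi(x)q(x,y)$. By symmetry, $\Gamma(x,y)\le Nq(x,y)\sqrt{\pi(x)\pi(y)}$. Put
\[
t=\sigma^2/4,\qquad A=N/D(t),\qquad v_j=a_j/(1+a_j/4).
\]
Since $\int\sqrt{\pi(x)\pi(x+u)}\,\d x=\e^{-\|u\|^2/8}$, the image of $\Gamma$ under $u=y-x$ is at most $A$ times $\mathcal{N}(0,\mathrm{diag}(v_1,\ldots,v_d))$. In particular,
\begin{equation}\label{eq:accN}
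\Acc\le N/D(\sigma^2/4).
\end{equation}

Write $\alpha=\Acc$, which we may assume to be positive. Let $\chi=\sum u_j^2/v_j$, where the sum runs over the $n$ indices with $\lambda_j\le2\lambda_d$. Then $\int\e^{\chi/4}\,\d\Gamma\le2^{n/2}A$. Jensen's inequality for the probability measure $\Gamma/\alpha$ gives $\int\chi\,\d\Gamma\le4\alpha\log(2^{n/2}A/\alpha)$. These $n$ indices satisfy $v_j\le8(1\wedge t\lambda_d)$. Bounding $\Eff$ by the average over the corresponding coordinate directions, we obtain
\begin{equation}\label{eq:effgeneral}
\Eff\le16\,(1\wedge t\lambda_d)\,\alpha\left(1+\frac1n\log\frac A\alpha\right).
\end{equation}
The right-hand side is nondecreasing in $\alpha\in(0,A]$. The result follows on replacing $\alpha$ by $1\wedge A$, since $A\le N$ and $(1\wedge t\lambda_d)(1\wedge A)\le\Lambda_N(H)$.
\end{proof}

Since $\alpha(1+\log(1/\alpha))\le2\sqrt\alpha$, the bound \eqref{eq:effgeneral} also gives
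\begin{equation}\label{eq:effacc}
\Eff\le C\,(1+n^{-1}\log N)\,(1\wedge\sigma^2\lambda_d)\sqrt{\Acc}.
\end{equation}

For part 2 we use the following consequence of isoperimetry and Cheeger's inequality \citep[see][]{alpw}. Let $-\log\pi$ be $\lambda$-strongly convex and let $P$ be $\pi$-reversible. If $\|P(x,\cdot\,)-P(x',\cdot\,)\|_{\mathrm{TV}}\le1-\epsilon$ whenever $\|x-x'\|\le\delta$, then
\begin{equation}\label{eq:coupling}
\Gap\ge c\,\epsilon^2(1\wedge\lambda\delta^2).
\end{equation}

\begin{proof}[Proof of part 2]
Here we use the original coordinates. Let $t$ attain the maximum in $\Lambda_N(H)$, put $\tau^2=t/8$, and take $\sigma^2=2\tau^2$. Write $k(x,\cdot\,)=\mathcal{N}(x,\tau^2\Id)$. Off the diagonal, the star sampler has transition density
\[
P_N(x,y)=N\int k(x,z)\,k(z,y)\,\E\left[\frac{\pi(y)}{\pi(x)+\pi(y)+\sum_{i=2}^N\pi(Y_i)}\right]\d z,
\]
where the $Y_i$ are independent draws from $k(z,\cdot\,)$. Thus $P_N(x,y)/N$ is nonincreasing in $N$. With $M=\max(N,\lceil D(t)\rceil)$, it follows that
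\[
\Gap(P_N)\ge\frac NM\,\Gap(P_M)\ge\frac12\left(1\wedge\frac N{D(t)}\right)\Gap(P_M).
\]
It suffices to prove that $\Gap(P_M)\ge c\,t\lambda_d$.

We first show that $P_M$ moves from any $x$ with probability at least $1/20$. We have $\pi(x+u)\ge\pi(x)W(u)$, where
\[
W(u):=\e^{-u^THu/2}\,\mathbf{1}\{u^T\nabla\log\pi(x)\ge0\}\in[0,1].
\]
Given the centre $z=x+v$, let $W_i=W(Y_i-x)$ and $\mu(v)=\E[W_1]$. By Jensen's inequality, the conditional probability of moving is at least
\[
\E\left[\frac{\sum_{i=1}^MW_i}{1+\sum_{i=1}^MW_i}\right]\ge M\,\E\left[\frac{W_1}{2+\sum_{i=2}^MW_i}\right]\ge\frac{M\mu(v)}{2+M\mu(v)}.
\]
Since $W(u)+W(-u)\ge\e^{-u^THu/2}$, a Gaussian integral gives
\[
\mu(v)+\mu(-v)\ge D(\tau^2)^{-1}\exp\big\{-\tfrac12v^TH(\Id+\tau^2H)^{-1}v\big\}.
\]
For $v\sim\mathcal{N}(0,\tau^2\Id)$, the form $v^TH(\Id+\tau^2H)^{-1}v$ has mean $s=\sum_j\tau^2\lambda_j/(1+\tau^2\lambda_j)$. By Markov's inequality and the symmetry of $v$, we have $\mu(v)\ge\e^{-s}/(2D(\tau^2))$ with probability at least $1/4$. Convexity of the exponential gives $(1+a)\e^{2a/(1+a)}\le1+\e^2a$ for $a\ge0$, so $D(\tau^2)\e^s\le D(8\tau^2)\le M$. Hence $M\mu(v)\ge1/2$ with probability at least $1/4$, and the probability of moving is at least $1/20$.

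Now let $\|x-x'\|\le\tau/20$, and suppose without loss of generality that $\pi(x')\le\pi(x)$. The two centres can be coupled to coincide except with probability $1/40$. When they do, we use the same candidates for both chains. Each candidate is then at least as likely to be selected from $x'$ as from $x$, so the chains can be made to meet whenever the chain at $x$ moves. They therefore meet with probability at least $1/20-1/40$, and \eqref{eq:coupling} concludes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:power}}

\begin{proof}
In this proof, constants may depend on $p$. Take $c_p=\frac14\log(1+2^{-p-2})$. Since $n\ge(1-2^{-1/p})d$, we have $n^{-1}\log N\le C$.

For all $t>0$, we have $\log D(t)\le\frac12\int_0^\infty\log(1+tu^{-p})\,\d u=Ct^{1/p}$. For $1\le t\le d^p$, the indices $j\le t^{1/p}$ give $\log D(t)\ge ct^{1/p}$. It follows that $\Lambda_N(H)\asymp d^{-p}(\log N)^p$, and Theorem~\ref{thm:benchmark} gives the claim for the star sampler.

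We treat MTM and random-walk Metropolis together, by allowing $N=1$. For $\sigma=1$, both $B$ and $D(1)$ are bounded, so Theorem~\ref{thm:lower} gives the lower bound $cd^{-p}$.

For the upper bound, write $\sigma^2=J^p$, so that $a_j=(J/j)^p$. Suppose first that $J\le d/2$. At least $cJ-1$ indices have $a_j\ge2$, and at least $J-1$ have $a_j\in[2^{-p},1]$. By \eqref{eq:twoscales}, $\I^*\ge cJ-C$. Theorem~\ref{thm:upper} and \eqref{eq:effacc} then give $\Eff\le Cd^{-p}J^p\e^{-cJ}\le Cd^{-p}$. If $J>d/2$, then every $a_j$ is at least $2^{-p}$, so $D(\sigma^2/4)\ge\e^{2c_pd}$. By \eqref{eq:accN} and \eqref{eq:effacc}, $\Eff\le C\e^{-c_pd/2}\le Cd^{-p}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}

Write $L=\log N$. Since $R_N^*\le R_N(g)$, it suffices to prove the upper bounds in parts 1 and 2 and the lower bounds in parts 1 and 3.

\begin{proof}[Proof of the upper bounds]
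Fix $H$, and let $t$ attain the maximum in $\Lambda_N=\Lambda_N(H)$. The function $t/D(t)$ is strictly decreasing wherever $\sum_jt\lambda_j/(1+t\lambda_j)>2$. At the maximizer, either this sum is at most $2$, or $D(t)\le N$.

In the first case, take $\sigma^2=t$. Then $B\le4$ and $\I(\beta)\le1$ for all $\beta\in[1/2,1]$. Theorem~\ref{thm:lower} gives $\Eff\ge c\Lambda_N$ for all three weight functions.

In the second case, $\Lambda_N=t\lambda_d$. Take $\sigma^2=t\e^{-u}$ with $u\ge1$, so that $N/D(\sigma^2)\ge1$. By concavity, $1\wedge a\e^{-u}\le\log(1+a)/\log(1+\e^u)$ for $a\ge0$. Hence
\begin{equation}\label{eq:load}
B\le\sum_j\big(1\wedge t\lambda_j\e^{-u}\big)\le\frac{2\log D(t)}u\le\frac{2L}u.
\end{equation}
For the square root, $\I(1/2)\le B/4$, so Theorem~\ref{thm:lower} gives $\Eff\ge c\Lambda_N\exp(-u-L/u)$. The choice $u=\sqrt L$ proves the upper bound in part 1.

For the other two functions, \eqref{eq:elem} gives $\I(1)\le\sum_ja_j/(1+a_j)^2$, where $a_j=t\lambda_j\e^{-u}$. Let $T=L^{1/3}$. Integrating in $u$ and using \eqref{eq:load},
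\[
\int_T^\infty\I(1)\,\d u\le\sum_j\frac{t\lambda_j\e^{-T}}{1+t\lambda_j\e^{-T}}\le\frac{2L}T.
\]
There is thus a value $u\in[T,2T]$ at which $\I^*\le\I(1)\le2L/T^2=2T$. At this value $B\le2L$, and Theorem~\ref{thm:lower} gives $\Eff\ge c(1+2L)^{-4}\e^{-6T}\Lambda_N$ for both the GB and Barker weights.
\end{proof}

\begin{proof}[Proof of the lower bounds]
Let $\zeta=2^{-k}$, where the integer $k$ will be taken large, depending on $N$. We use two spectra, each containing $\lceil L\rceil$ eigenvalues equal to $\zeta$.
\begin{itemize}
\item For part 1, put $m=\lfloor L^{1/2}\rfloor$ and add $m$ eigenvalues equal to $1$.
\item For part 3, put $m=\lfloor L^{1/3}\rfloor$ and add $m$ copies of each of $1,2^{-1},\ldots,2^{-k}$.
\end{itemize}
Let $2\le\sigma^2\le1/\zeta$. The first spectrum then has $\I(1/2)\ge cm$. The second has at least $m$ values $a_j\ge2$ and at least $m$ values $a_j\in(1/2,1]$, so $\I^*\ge cm$ by \eqref{eq:twoscales}. For the weights under consideration in each part, Theorem~\ref{thm:upper} gives
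\begin{equation}\label{eq:window}
\Acc\le C\e^{-cm}\qquad\text{whenever}\qquad2\le\sigma^2\le1/\zeta.
\end{equation}

Let $t_N$ solve $D(t_N)=N$. We have $t_N\le N^{2/m}$ for every $k$, so for large $k$ we have $\lceil L\rceil\zeta t_N\le1$ and $\Lambda_N(H)\ge t_N\zeta$. The equation for $t_N$ gives $2L\le m\log(1+t_N)+1$ for the first spectrum, and
\[
2L\le m\sum_{i\ge0}\log(1+2^{-i}t_N)+1\le Cm\log^2(2+t_N)
\]
for the second. In both cases, $t_N\ge\e^{cm}$ and $m\ge8$ when $N$ is large.

Since $n\ge L$, the bound \eqref{eq:effacc} reads $\Eff\le C(1\wedge\sigma^2\zeta)\sqrt{\Acc}$. We consider three ranges of step sizes.

If $\sigma^2<2$, then $\Eff\le C\zeta$.

If $\sigma^2>1/\zeta$, then \eqref{eq:accN} gives $\Eff\le C\sqrt N\,(4\zeta)^{m/4}$, which is at most $\zeta$ for large $k$.

In the remaining range, write $\sigma^2=8t_Nz$. For $z\ge1$, \eqref{eq:accN} and $t_N\ge1$ give
\[
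\Acc\le\frac{D(t_N)}{D(2t_Nz)}\le\left(\frac{1+t_N}{1+2t_Nz}\right)^{m/2}\le z^{-m/2}.
\]
Taking the geometric mean of this bound and \eqref{eq:window}, we get $z\sqrt{\Acc}\le C\e^{-cm}z^{1-m/8}\le C\e^{-cm}$. For $z<1$, \eqref{eq:window} alone gives $z\sqrt{\Acc}\le C\e^{-cm}$. Hence $\Eff\le C\e^{-cm}t_N\zeta$ in this range.

Since $t_N\ge\e^{cm}$, we have $\Eff\le C\e^{-cm}\Lambda_N(H)$ in all three ranges. This proves both lower bounds.
\end{proof}

\end{document}
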